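# Reaching Solvable Languages with a Chain of Buffers: A Direct Proof for Hybrid Unitary SSMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Karuvally et al. showed that state space models (SSMs) interleaving Mamba and adaptive unitary (AUSSM) layers recognize every regular language whose syntactic monoid has only solvable subgroups. Their argument delegates the main difficulty to the Krohn–Rhodes theorem. We give a self-contained proof, in the same model, based on one elementary device: a buffer that multiplies incoming state transformations and releases the product as soon as its image differs from a chosen set. One bit and one solvable group control the buffer, and what it releases lies in a smaller semigroup. The proof needs no generating sets, local divisors, holonomy or wreath products. It produces a network whose depth and width are linear in the size of the syntactic monoid, using $\log_2 T+O(1)$ bits on inputs of length $T$.

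## 1 Introduction

Which finite-state computations can a diagonal SSM carry out? Layers with nonnegative gates, as in Mamba [2], can store and overwrite a value, but at finite precision they cannot compute parity [3]. The AUSSM layers of Karuvally et al. [1] supply modular counting through input-dependent rotations. The main theorem of [1] says that the two layer types together recognize all *solvable* regular languages.

Simulating one counter or one memory cell is easy. The difficulty is to show that these two components suffice for every solvable automaton, and [1] takes this from the Krohn–Rhodes theorem [4]. The simplest proof of that theorem known to us is the local-divisor proof of Diekert, Kufleitner and Steinberg [5]. It chooses a minimal generating set, builds a new monoid with a modified multiplication, and recurses into two smaller monoids.

In this work, we replace that recursion by **a single chain of buffers**. Each buffer removes all transformations with one given image from the input stream and passes the rest of the computation to the next buffer. We analyze the buffer directly, using two observations. Whether it is occupied is decided by a two-state automaton. While it stays occupied, its content changes only by permutations.

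The shortcut is possible because the theorem asks for less than Krohn–Rhodes provides. A Krohn–Rhodes decomposition may use only groups that divide the given monoid, whereas a hybrid SSM can always count modulo two. We use this freedom in every buffer. The remaining ingredients are standard, and we prove them too. Appendix A gives attributions and a comparison with earlier proofs.

## 2 Background and Motivation

We work in the model of [1, App. E]. A layer with inputs $u_t\in\mathbb R^d$ has a fixed initial state $x_0\in\mathbb C^m$ and computes

$$x_t=A(u_t)\odot x_{t-1}+B(u_t),\tag{1}$$

where $A,B:\mathbb R^d\to\mathbb C^m$ are smooth maps and $\odot$ is the entrywise product. In a **Mamba layer**, $A$ and $B$ are real and $A\ge 0$. In an **AUSSM layer**, the entries of $A$ have modulus one and $B$ is constant. The layer's output is a readout of $(x_t,u_t)$ built from linear maps, real parts, and silu or softplus.

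A **hybrid** alternates the two types of layer. Its residual stream starts as an embedding of the input letter $w_t$. Each layer reads the RMS-normalized stream and adds its output to the stream. After a final normalization, an output function at the last position decides acceptance. Arithmetic may use $O(\log T)$ bits on inputs of length $T$.

The syntactic monoid $M$ of a regular language is the monoid of maps that words induce on the state set $Q$ of its minimal automaton. We write maps on the right, so $ss'$ means "first $s$, then $s'$" and $Qs$ is the image of $s$. A *subgroup* of $M$ is a subset that is a group under composition; its identity need not be that of $M$. The language is *solvable* if all subgroups of $M$ are solvable.

Recognition thus reduces to computing prefix products $m_1\cdots m_t$ in $M$. We do so by splitting off a remainder $r_t$. In any monoid, if $r_0$ is the identity, induction on $t$ gives

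$$r_{t-1}m_t=n_tr_t\ \text{ for all }t\qquad\Longrightarrow\qquad m_1\cdots m_t=n_1\cdots n_t\,r_t.\tag{2}$$

We will choose $r_t$ so that it is easy to compute and the $n_t$ lie in a smaller semigroup.

## 3 Counters, Latches and Buffers

A *signal* is a sequence $(s_t)_{t\geq1}$ that is determined by the input and takes values in a fixed finite set.

**Definition 1.** A signal is *available* if it can be obtained from the input signal $(w_t)$ by finitely many operations of the following kinds.

- **Pointwise map.** Apply any fixed function to the time-$t$ values of finitely many signals.
- **Counter.** From $a_t\in\mathbb Z_k$, form $c_t=c_{t-1}+a_t \bmod k$, with $c_0=0$.
- **Latch.** From $b_t\in Y\cup\{\bot\}$ and a fixed $\ell_0\in Y$, form $\ell_t=\ell_{t-1}$ if $b_t=\bot$, and $\ell_t=b_t$ otherwise.

We call counters and latches *registers*.

**Lemma 1.** *Let $s_t\in\{-1,+1\}$ be available using $R$ registers. There is a hybrid of depth and width $O(R+1)$ in which one output coordinate has sign $s_t$ at every position $t$. It needs $\log_2T+O(1)$ bits on inputs of length $T$.*

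The construction uses one AUSSM layer for each counter and one Mamba layer for each latch. Appendix B gives the full proof, including normalization and rounding.

### 3.1 Formal Expressivity

*Why do counters and latches suffice for every solvable monoid?*

We first show that they can delay a signal and track a solvable group with resets. We then build the buffer from these two abilities.

**Lemma 2.** *If $s_t$ is available and $s_0$ is any fixed value, then $s_{t-1}$ is available with three more registers.*

*Proof.* Count $t$ modulo $2$. Write $s_t$ into one latch at odd times, and into a second latch, initialized to $s_0$, at even times. The latch not written at time $t$ holds $s_{t-1}$. ∎

**Lemma 3.** *Let a finite solvable group $G$ act on the right on a finite set $Y$. Let $g_t\in G$ and $b_t\in Y\cup\{\bot\}$ be available, and fix $y_0\in Y$. Then*

$$y_t=\begin{cases}y_{t-1}g_t&\text{if }b_t=\bot,\\ b_t&\text{otherwise}\end{cases}$$

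*is available with at most $1+\log_2|G|$ more registers.*

*Proof.* We first obtain $P_t=g_1\cdots g_t$ with at most $\log_2|G|$ counters, by induction on $|G|$. The trivial group needs none. Otherwise, solvability gives a surjective homomorphism $\pi:G\to\mathbb Z_k$ with $k\geq2$. Choose $\rho(c)\in\pi^{-1}(c)$ for each $c$, with $\rho(0)=1$. Let $c_t$ be the counter driven by $\pi(g_t)$, and put

$$r_t=\rho(c_t),\qquad n_t=r_{t-1}g_tr_t^{-1}\in\ker\pi .$$

Since $c_{t-1}=c_t-\pi(g_t)$, the signal $n_t$ is a pointwise function of $c_t$ and $g_t$. By induction $n_1\cdots n_t$ is available, and by (2) so is $P_t$.

Now set $P_0=1$. The signal $y_tP_t^{-1}$ keeps its previous value when $b_t=\bot$, and equals $b_tP_t^{-1}$ otherwise. It is therefore a latch, and applying $P_t$ to it gives $y_t$. ∎

The next lemma takes the place of the Krohn–Rhodes theorem. Let $M$ be a monoid of maps on a finite set $Q$, all of whose subgroups are solvable. Adjoin a new identity $\varepsilon\notin M$, meaning "empty", which acts on $Q$ as the identity map.

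**Lemma 4.** *Let $S\subseteq M$ be closed under composition, and let $m_t\in S\cup\{\varepsilon\}$ be available. Then $m_1\cdots m_t$ is available with at most $9|S|$ more registers.*

*Proof.* We use induction on $|S|$; the case $S=\emptyset$ is trivial. Among the images $Qs$ with $s\in S$, choose one of largest size and call it $X$. Let

$$K=\{s\in S: Qs=X\}.$$

By maximality, every $s\in S$ with $Qs\supseteq X$ lies in $K$. Since $Qss'\subseteq Qs'$, a product $ss'$ of elements of $S$ can lie in $K$ only if $s'$ does. Hence $S\setminus K$ is closed under composition.

**The buffer.** Start with $r_0=\varepsilon$. Keep the running product while it lies in $K$, and release it otherwise:

$$(n_t,r_t)=\begin{cases}(\varepsilon,\ r_{t-1}m_t)&\text{if }r_{t-1}m_t\in K,\\ (r_{t-1}m_t,\ \varepsilon)&\text{otherwise.}\end{cases}$$

Then $r_{t-1}m_t=n_tr_t$, with $r_t\in K\cup\{\varepsilon\}$ and $n_t\in(S\setminus K)\cup\{\varepsilon\}$. It suffices to show that $r_t$ is available. For then $n_t$ is available by Lemma 2, the product $n_1\cdots n_t$ is available by induction, and (2) gives $m_1\cdots m_t$.

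**Is it occupied?** Let $f_t=[r_t\in K]$, where brackets denote a truth value in $\{0,1\}$. Every $r\in K$ satisfies $Qrm_t=Xm_t$, so

$$f_t=\begin{cases}[\,m_t\in K\,]&\text{if }f_{t-1}=0,\\ [\,Xm_t=X\,]&\text{if }f_{t-1}=1.\end{cases}$$

Thus $m_t$ determines a map of $\{0,1\}$ to itself that sends $f_{t-1}$ to $f_t$. Every such map is a permutation or a constant. So $f_t$ is available by Lemma 3 with the group $\mathbb Z_2$, and $f_{t-1}$ is available by Lemma 2.

**What does it hold?** The restrictions

$$G=\{m|_X: m\in S\cup\{\varepsilon\},\ Xm=X\}$$

form a group of permutations of $X$. This group acts on $K$ by composition, and we let it fix $\varepsilon$.

The group $G$ is solvable. Indeed, if it is nontrivial, some $s\in S$ permutes $X$. Then $Qs\supseteq X$, so $s\in K$, and some power $e\in K$ of $s$ fixes $X$ pointwise. The map $g\mapsto eg$ from $G$ to $K$ is injective because $(eg)|_X=g$. It satisfies $(eg)(eh)=e(gh)$ because $e$ fixes $X$ pointwise. So $G$ is isomorphic to a subgroup of $M$ contained in $K$.

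The buffer evolves by

$$r_t=\begin{cases}r_{t-1}\cdot(m_t|_X)&\text{if }f_{t-1}=f_t=1,\\ m_t&\text{if }f_{t-1}=0,\ f_t=1,\\ \varepsilon&\text{if }f_t=0.\end{cases}$$

The first case applies an element of $G$. The other two overwrite the buffer, and there we set $g_t=1$. The case, the group element and the written value are all pointwise functions of $(f_{t-1},f_t,m_t)$. Lemma 3 now shows that $r_t$ is available.

This step used Lemmas 2 and 3 twice each, for at most $9+\log_2|G|\le 9|K|$ registers. Adding the $9|S\setminus K|$ registers from the induction gives the bound. ∎

**Theorem 1** ([1, Thm. 2], with explicit bounds). *Let $\mathcal L$ be a regular language whose syntactic monoid $M$ has only solvable subgroups. Then a hybrid Mamba+AUSSM recognizes $\mathcal L$. One network of depth and width $O(|M|)$ works for all input lengths $T$, using $\log_2T+O_{\mathcal L}(1)$ bits.*

*Proof.* Let the minimal automaton have initial state $q_0$ and accepting set $F$. Let $m_t\in M$ be the map induced by $w_t$. By Lemma 4 with $S=M$, the product $m_1\cdots m_t$ is available with at most $9|M|$ registers. So is the signal that equals $+1$ when $q_0m_1\cdots m_t\in F$ and $-1$ otherwise. Apply Lemma 1. ∎

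To include the empty word, prepend a start symbol that acts as the identity.

## 4 Discussion

The proof treats units, nilpotent elements and all other transformations by the same rule: hold the product while its image is $X$. The buffer forgets its content whenever that condition fails, so it never has to compute in the semigroup generated by $K$. This is why one recursive call is enough.

A small example shows the role of parity. Let $a$ act by $0\mapsto1\mapsto2\mapsto2$, and let $S=\{a,a^2\}$, so that $K=\{a\}$. On input $aaaa\cdots$, the buffer alternately stores $a$ and releases $a^2$. It counts modulo two although $S$ has no nontrivial subgroup. A Krohn–Rhodes decomposition forbids this, but a hybrid SSM does it with one AUSSM layer.

**Limitations.** For the reason just given, our argument does not reprove the full Krohn–Rhodes theorem, or the result of [3] that Mamba layers alone recognize the star-free languages. Like the theorem of [1], it concerns the abstract layer (1), in which $A$ and $B$ are arbitrary smooth maps subject to the stated constraints. It does not address particular parametrizations or learning.

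## References

[1] A. Karuvally, F. Nowak, T. A. Keller, C. Amo Alonso, T. J. Sejnowski, H. T. Siegelmann. Bridging expressivity and scalability with adaptive unitary SSMs. arXiv:2507.05238, 2025.

[2] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

[3] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. NeurIPS, 2024.

[4] K. Krohn, J. Rhodes. Algebraic theory of machines. I. *Trans. Amer. Math. Soc.* 116:450–464, 1965.

[5] V. Diekert, M. Kufleitner, B. Steinberg. The Krohn–Rhodes theorem and local divisors. arXiv:1111.1585, 2011.

[6] M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. ICLR, 2026. arXiv:2603.01959.

[7] E. Alsmann, L. Noori, M. Lange. On the expressiveness of state space models via temporal logics. arXiv:2601.19467, 2026.

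[8] F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. ICML, 2026. arXiv:2606.01765.

[9] J. Petty, W. Merrill, A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.

[10] T. Wilke. Classifying discrete temporal properties. STACS, LNCS 1563:32–46, 1999.

[11] H. P. Zeiger. Cascade synthesis of finite-state machines. *Information and Control* 10:419–433, 1967.

[12] S. Eilenberg. *Automata, Languages, and Machines*, Vol. B. Academic Press, 1976.

[13] I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72:65–94, 1990.

[14] T. Colcombet. On factorisation forests. arXiv:cs/0701113, 2007.

## A Related Work

### A.1 Expressivity of Diagonal SSMs

Sarrof et al. [3, Thm. 21] obtained solvable languages for general diagonal SSMs through Krohn–Rhodes, and [1] adapted the argument to hybrids. The realizations in Appendix B follow these papers: gates $0$ and $1$ for a latch, roots of unity for a counter, and a constant coordinate to undo normalization. Our Lemma 2 plays the role of [3, Lem. 17].

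Shakerinava et al. [6] determine the depth needed to track a solvable *group*. Alsmann et al. [7] reach the star-free languages through their characterization by temporal logic. The analyses of recurrent models and transformers in [8, 9] again use Krohn–Rhodes to treat general monoids.

### A.2 Proofs of Cascade Decomposition

The closest ancestor of Lemma 4 is the original induction of Krohn and Rhodes [4]. It covers a semigroup by a proper left ideal and a proper subsemigroup, and recurses into both. Our $S\setminus K$ is such a left ideal. The proofs of Wilke [10], for temporal logic, and of Diekert et al. [5] also make two recursive calls. The holonomy method [11, 12] avoids this branching by organizing all image sets into a hierarchy.

| Route | Structure of the argument | Auxiliary constructions |
|---|---|---|
| Krohn–Rhodes [4] | Two recursive calls, with left simple and cyclic cases | Trichotomy lemma |
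| Holonomy [11, 12] | Level-by-level covering | Preorder on image sets, heights, tiles, maps to representatives |
| Local divisors [5] | Two recursive calls, with a group case | Minimal generating set, local divisor, enlarged state set |
| Lemma 4 | One recursive call, with the empty set as base case | The subset $K$, its permutation group, one bit |

Every route also needs the content of Lemmas 1–3, so the table compares only the part that differs. The size bound proved in [5] is exponential in $|M|$, while ours is linear. Holonomy also gives short cascades, and we do not claim the size bound as the contribution.

Several ingredients are borrowed. Lemma 3 combines the classical Kaloujnine–Krasner coset construction with the standard separation of permutations from resets; see [5, Prop. 2.7 and Lem. 2.9]. Permutation groups induced on image sets come from the holonomy method. Cutting a word where its product leaves a class of the semigroup is familiar from factorization forests [13, 14]. What we have not found in earlier work is the combination in Lemma 4, where a buffer for a single image, controlled by one bit, replaces the second recursive call.

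## B Realizing Registers in the Hybrid Architecture

*Proof of Lemma 1.* List the registers used to obtain $s$ in order of construction, and append a latch that stores $s_t$ at every step. Call the resulting registers $z^1,\dots,z^D$, where $D=R+1$. The signal driving $z^j$ is a pointwise function of $(w_t,z^1_t,\dots,z^{j-1}_t)$.

Represent letters and latch values by distinct integers, keeping the values $\pm1$ for $z^D$. Represent the value $c$ of a counter modulo $k$ by $e^{2\pi ic/k}\in\mathbb C=\mathbb R^2$. Give each register two coordinates, so that $d=2D+2$. We construct layers so that, after $j$ of them, the residual stream is

$$(1,\ w_t,\ z^1_t,\dots,z^j_t,\ 0,\dots,0).\tag{3}$$

For $j=0$, this is the embedding.

RMS normalization with unit gain multiplies (3) by a positive number, and dividing by the first coordinate recovers (3). The input of layer $j$ therefore ranges over a finite set $U$ and determines the value driving $z^j$. Choose nonnegative smooth bump functions $\beta_u$, for $u\in U$, with disjoint supports and with $\beta_u=1$ on a ball around $u$. Any $h:U\to\mathbb R$ has the smooth extension $\sum_u h(u)\beta_u$. This extension is constant on each ball, and is nonnegative if $h$ is.

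Layer $j$ uses one state coordinate and ignores any others.

- For a counter, take an AUSSM layer with $x_0=1$, $B=0$ and $A=e^{i\theta}$, where $\theta$ extends $2\pi a_t/k$. Then $x_t=e^{2\pi ic_t/k}$.
- For a latch, take a Mamba layer with $x_0=\ell_0$. Let $(A,B)$ extend the function equal to $(1,0)$ when $b_t=\bot$ and to $(0,b_t)$ otherwise. Then $x_t=\ell_t$.

The readout adds $(\Re x_t,\Im x_t)$ to the two coordinates reserved for $z^j$, which gives (3). This linear readout is permitted, because $\Im x=\Re(-ix)$ and both silu and softplus satisfy $\sigma(v)-\sigma(-v)=v$.

Between consecutive layers of the same type, insert a layer of the other type with zero readout. The result is a hybrid with at most $2D$ layers. The final normalization preserves the sign of $z^D_t=s_t$.

**Numerical precision.** All exact values above are bounded independently of $T$, so each operation in $p$-bit arithmetic introduces error $O(2^{-p})$. Constants in this paragraph depend only on the network.

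Suppose that the computed inputs of a layer lie in the correct balls at all positions $t\le T$. Since $A$ and $B$ are constant on these balls, errors from earlier layers do not affect them. As $|A|\le1$, the error $E_t$ in the state satisfies

$$E_t\le(1+\eta)E_{t-1}+\eta,\qquad E_0=0,\qquad \eta=O(2^{-p}).$$

Hence $E_t\le(1+\eta)^T-1=O(T2^{-p})$ whenever $2^p\ge T$. There are finitely many layers, and the readouts and normalizations are Lipschitz near the exact values. For $p\ge\log_2T+C$ with a sufficiently large constant $C$, induction over the layers therefore shows that every computed input lies in its correct ball and that the final sign is correct. ∎
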